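# Value functions as a necessary part of efficient advantage learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing an action requires only the advantage function, yet sample-efficient algorithms also learn a value function. *Is this detour necessary?* We prove that it is for any learner whose memory is too small to hold the transition model, or enough raw episodes to estimate the values. If such a learner estimates advantages with statistical efficiency $\eta$, then a typical snapshot of its memory, together with the values of a vanishing fraction of states, explains a fraction $\eta-o(1)$ of the variance of the value function. The theorem makes no assumption on the update rule, covers policy evaluation and control in episodic MDPs, and extends to learners that output only a policy. It is tight, and it yields an exact trade-off between memory and samples: for binary values, the minimax efficiency at $\rho$ bits per state is given by the distortion-rate function of the values. We also find the smallest dimension of any bootstrapping rule for the advantage function.

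## 1 Introduction

The decomposition
$$Q(x,a)=V(x)+A(x,a)$$
has guided the design of reinforcement learning (RL) algorithms from advantage updating (Baird, 1993) to dueling networks (Wang et al., 2016). Only the second term affects the choice of action. Tang et al. (2023) therefore asked whether it can be learned directly. They stated, without proof, that advantages cannot bootstrap from themselves, and proposed VA-learning, which carries a value function alongside them.

This leaves open whether the value function belongs to the algorithm or to the problem. Monte Carlo methods estimate advantages without it, at a cost in variance. A different auxiliary quantity, or a learned update rule, might remove that cost without representing values at all. Sutton's informal *value-function hypothesis* says that this cannot happen: efficient methods for sequential decisions always determine a value function along the way.

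We prove a quantitative form of this hypothesis for off-policy learning with bounded memory. The results are as follows.

**Efficient learners contain the value function.** Our main result (Theorem 2) is the inequality
$$\text{efficiency of the advantage estimate}\ \le\ R^2\text{ of the value function decoded from memory}\ +\ o(1).$$
The learner may use any representation and unlimited computation, and it sees whole trajectories. If it is fully efficient, its memory holds almost all of the value function for almost all of training.

**An exact price for memory.** For binary values and $\rho\le1$ bits of memory per state, the minimax efficiency over all learners tends to $(1-2h^{-1}(1-\rho))^2$, where $h$ is the binary entropy (Theorem 3). It is attained by a variant of VA-learning that stores a lossy code of the value table.

**No recursion for the advantage alone.** The advantage function has $|\mathcal X|(|\mathcal A|-1)$ degrees of freedom. The smallest bootstrapping rule that learns it has exactly $|\mathcal X|-1$ more (Theorem 1), which is the size of a value function up to a constant.

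## 2 Background

Consider a finite MDP with states $\mathcal X$, actions $\mathcal A$ with $|\mathcal A|\ge2$, and discount $\gamma\in(0,1)$. Data come from a fixed behavior policy $\mu$. We write $(Q,V)$ for $(Q^\pi,V^\pi)$ in policy evaluation and for $(Q^\star,V^\star)$ in control. As in VA-learning, the target is
$$A(x,a)=Q(x,a)-\sum_b\mu(b|x)Q(x,b).$$

**Episodes.** Except in Section 3.1, we use the episodic setting in which Cheikhi and Russo (2023) compare TD-learning with Monte Carlo. An episode $Z=(z,y,\xi)$ has three parts:

- a pair $z=(x,a)$, uniform on $\mathcal X_0\times\mathcal A$, where $\mathcal X_0$ is a set of $K$ initial states that are never revisited;
- a successor $y\sim P(\cdot|z)$ in a set $\mathcal Y$ of $S$ states;
- the remainder $\xi$, which consists of all rewards and all later states and actions.

There are finitely many possible episodes. The first reward has mean $r(z)$ and is independent of $y$ given $z$. The MDP after the first step is arbitrary, with rewards scaled so that $|V|\le1$ on $\mathcal Y$.

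Let $\Pi$ be the orthogonal projection on $\mathbb R^{\mathcal X_0\times\mathcal A}$ that subtracts the mean over actions. Its rank is $D=K(|\mathcal A|-1)$, and on the initial states $A=\Pi(r+\gamma PV)$.

**Priors.** The environment $\omega$ is drawn from a prior. To exclude learners that know the answer in advance, we take the prior to be *$\epsilon$-smooth*. This means that a base environment $\omega_0$ is drawn from an arbitrary distribution, and its first transition is then tilted:
$$P(y|z)\propto P_0(y|z)\,e^{\theta_zV(y)},\qquad \theta_z\sim\mathcal N(0,\epsilon^2)\text{ independently}.$$
The tilt does not change $V$ on $\mathcal Y$, and $\epsilon$ may be arbitrarily small.

Smoothness does not require transitions to be correlated with values. Adding independent $\mathcal N(0,S\epsilon^2)$ noise to all transition logits also gives an $\epsilon$-smooth prior, since $SI\succeq VV^\top$.

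For a table $f\in\mathbb R^{\mathcal Y}$, let $\mathsf v(f)$ be the average over $z$ of $\operatorname{Var}_{y\sim P(\cdot|z)}f(y)$. Three numbers describe the prior:

- $\sigma^2=\mathbb E\,\mathsf v(V)>0$ is the variance of the successor's value.
- $\kappa$ is the probability that two independent episodes from the same environment have the same $(x,y)$. Thus $1/\kappa$ is the effective size of the transition model. It equals $KS$ for uniform transitions.
- $\delta^2=I(\omega;Z)$ is the information in one episode, in nats.

**Learners.** An *$m$-bit learner* has a memory $M_t\in\{0,1\}^m$, with $M_0$ fixed. It reads $n$ independent episodes from $\omega$, and $M_t$ is an arbitrary randomized function of $(t,M_{t-1},Z_t)$. Its output $\widehat A$ is a function of $M_n$. Any replay buffer counts as memory. We define
$$\mathrm{Risk}=\frac{\mathbb E\|\widehat A-A\|_2^2}{K|\mathcal A|},\qquad \mathrm{eff}=\frac{\gamma^2\sigma^2D/n}{\mathrm{Risk}}.$$
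The numerator of $\mathrm{eff}$ is the leading-order risk of an oracle that is told $V$ and $r$, and averages its back-up targets.

## 3 Necessity of value functions

We first treat bootstrapping rules, for which the question is algebraic, and then turn to arbitrary learners.

### 3.1 Bootstrapping rules

In this subsection the data are single transitions, with $(x,a)$ drawn from a known distribution of full support. An MDP is any positive kernel $p(r,x'|x,a)$ on $\{0,1\}\times\mathcal X$, and $|\mathcal X|\ge2$.

A *rule of dimension $q$* is an update $w\leftarrow w+\alpha F(w;x,a,r,x')$ on $\mathbb R^q$, with $F$ arbitrary. A *rest point* for $p$ is a $w$ with $\mathbb E_pF(w;\cdot)=0$. The rule *learns the advantage* if every $p$ has a rest point, and one fixed map sends every rest point of every $p$ to the advantage function of $p$.

**Theorem 1 (Dimension of bootstrapping).** *For both policy evaluation and control, the smallest dimension of a rule that learns the advantage is $|\mathcal X||\mathcal A|-1$. If such a rule has dimension below $|\mathcal X|(2|\mathcal A|-1)-2$, then each rest point determines $V$ up to an additive constant.*

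*Proof sketch.* The MDPs that share a rest point form an affine set of codimension at most $q$, on which $A$ is constant. Differentiating the Bellman equation twice along this set shows that each nonconstant direction in which $V$ can move forces about $|\mathcal X|(|\mathcal A|-1)$ further constraints. Appendix B gives the proof. ∎

### 3.2 Why an efficient learner may need values

Theorem 1 says nothing about learners that use whole trajectories, or that never settle at a rest point.

**An illustrative example.** Suppose that the base dynamics are known, and that each episode has $H$ rewards in $\{\pm1\}$ with unknown means in $[-1/H,1/H]$. Comparing with the untilted, zero-mean environment gives $\delta^2\le1/H+\epsilon^2/2$. For $\gamma$ near one, a Monte Carlo target has variance of order $H$, while the target $V(y)$ has variance at most one.

To benefit from the better target, a learner must bring two facts together: that $z$ led to $y$, and that $y$ is worth $V(y)$. The second fact takes about $SH$ episodes to learn. One of the two must therefore wait in memory.

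**Can a learner avoid storing values?** Yes, if it stores the other fact. With about $KS$ counters, it can record the transition model and postpone all value estimation to the end. With room for many times $SH$ transitions, it can queue them and learn the values a few at a time.

The next theorem applies below these two memory scales, which in general are $1/\kappa$ and $S/\delta^2$. It shows that there the learner has no alternative.

### 3.3 Recovering the value function from memory

A learner may store values in a code of its own. For instance, it can hold $V$ multiplied by a random sign, and recover the sign only at the end. A decoder therefore needs a little calibration.

Fix an integer $k\ge2$. A *probe* sees $M_t$ and $\lfloor S/k\rfloor$ labels $(y,V(y))$, where each $y$ is the successor in a fresh episode. It returns a table $\widehat V\in[-1,1]^{\mathcal Y}$. Define
$$R_t^2=1-\inf_{\text{probes}}\frac{\mathbb E\,\mathsf v(V-\widehat V)}{\sigma^2},\qquad R^2=\frac1n\sum_{t=0}^{n-1}R_t^2 .$$
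With independent values and uniform successors, the labels alone explain only about $1/k$ of the variance.

**Theorem 2 (Efficient learners contain the value function).** *Consider policy evaluation or control, any $\epsilon$-smooth prior, and any $m$-bit learner. Put $\bar m=\max(m,S)$, and suppose that*
$$k^7\bar m\le\min\Big(\frac1\kappa,\frac S{\delta^2}\Big),\qquad n\ge k^5\bar m. \tag{1}$$

*(a) If also $n\ge kK|\mathcal A|/\epsilon^2$, then*
$$\mathrm{eff}\ \le\ R^2+\frac{32}{k\sigma^2}.$$

*(b) Suppose that the learner outputs only a policy $\widehat\pi$ on $\mathcal X_0$, and that $P_0(\cdot|x,a)$ and $r(x,a)$ do not depend on $a$. With $\lambda=n\epsilon^2/K$, its gain over a uniformly random first action satisfies*
$$\frac1K\,\mathbb E\sum_{x,a}\widehat\pi(a|x)A(x,a)\ \le\ \gamma\epsilon\Big(\sqrt{\lambda(\sigma^2R^2+31/k)}+|\mathcal A|\epsilon\Big).$$
*The best policy gains at least $\gamma\epsilon\big(\sigma^2/\sqrt\pi-(|\mathcal A|+2)\epsilon\big)$.*

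*The condition involving $\delta$ can be dropped if the probe also sees $k$ fresh rollouts from each of $k^4\bar m$ uniformly drawn pairs.*

*Proof sketch.* We track the Fisher information about $\theta$ held in memory, over windows somewhat longer than $m$. Each episode of a window is hidden among $k-1$ decoys. Once all candidates are revealed, the information gained in the window is bounded by a quadratic form in $V$ whose coefficients do not depend on the environment. Bounded memory makes the trace of this form small. A few labels make the posterior covariance of $V$ nearly diagonal on average. A form of small trace gains almost nothing from such a covariance, so only the posterior mean of $V$ contributes. Appendix A gives the proof. ∎

For example, fix $|\mathcal A|$ and take $K=S$, nearly uniform transitions, $\sigma^2$ of constant order and $\delta^2=O(1/S)$. For large $n$, the theorem then applies with $k\to\infty$ to every learner with $o(S^2)$ bits. This is the usual space-based definition of *model-free* (Strehl et al., 2006). For all such learners, $\mathrm{eff}\to1$ forces $R^2\to1$.

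Part (b) shows that the conclusion does not come from asking for numerical estimates. The greedy policy for $\widehat A$ loses at most
$$2\sqrt{|\mathcal A|\,\mathrm{Risk}}\le \frac{2\gamma\epsilon|\mathcal A|}{\sqrt{\lambda\,\mathrm{eff}}}.$$
An efficient estimator thus obtains most of the available gain when $\lambda$ is a large constant. By (b), for small $\epsilon$ and large $k$, any learner that obtains a constant fraction of this gain at constant $\lambda$ has $R^2$ bounded away from zero.

## 4 Compressed VA-learning

Theorem 2 turns a question about all learning algorithms into a question about compressing one table. We now show that nothing is lost in this step.

Let $\mathcal C$ be the following class of environments:

- The first reward is zero.
- The first transition is arbitrary, provided that each $y$ has marginal probability at least $1/(2S)$.
- From $y$, the episode ends with one reward in $\{\pm\sqrt H\}$, whose mean is $V(y)\in\{\pm1\}$.

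Let $h$ be the binary entropy in bits, with inverse taken in $[0,1/2]$. Define
$$\eta(\rho)=\big(1-2h^{-1}(1-\rho)\big)^2\ \text{ for }\rho\le1,\qquad \eta(\rho)=1\ \text{ for }\rho>1.$$

**Theorem 3 (Exact memory-sample trade-off).** *Fix $\rho>0$, $\gamma$ and $|\mathcal A|$. Let $K,H\to\infty$, with $K\log n=o(S)$ and $SH\log^2n=o(n)$. Then*
$$\inf_{\lfloor\rho S\rfloor\text{-bit learners}}\ \sup_{\omega\in\mathcal C}\ \mathrm{Risk}\ =\ (1+o(1))\,\frac{\gamma^2D}{n\,\eta(\rho)}.$$

The conditions hold, for example, when $K=H=\lceil\sqrt S\rceil$ and $n=S^2$. Half a bit per state gives efficiency about $0.61$, and a quarter of a bit gives about $0.33$.

The proof is in Appendix C. It also shows that Theorem 2(a) is asymptotically an equality at every level of efficiency.

The upper bound is attained by Algorithm 1. Like VA-learning, it fits advantages to back-up targets built from a separate value table. It learns the two in alternating stages, and stores the table with a block code $\mathsf q:\{\pm1\}^B\to\{\pm1\}^B$. Cycling through symmetries of the cube removes the bias of the code.

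> **Algorithm 1: Compressed VA-learning**
>
> Set $C(z)=0$ for all $z$. Let $\chi=\mathbb E\langle w,\mathsf q(w)\rangle/B$ for uniform $w$.
>
> **For** each of the $B2^B$ maps $\varsigma$ that flip a set of signs and cyclically shift the coordinates:
>
> **Step 1.** Learn $V$ on a small fraction of the states at a time. For each block of $B$ states, keep only the codeword $\mathsf q(\varsigma V)$.
>
> **Step 2.** Let $V^\varsigma=\varsigma^{-1}\mathsf q(\varsigma V)$, block by block. For a fixed number of episodes, update $C(z)\leftarrow C(z)+V^\varsigma(y)$.
>
> **Output** $\widehat A=\dfrac{\gamma K|\mathcal A|}{\chi n'}\,\Pi C$, clipped to $[-2\gamma,2\gamma]$, where $n'$ is the total number of episodes used in Step 2.

## 5 Discussion of prior work

**Value-advantage methods.** Following Tang et al. (2023), Daley et al. (2025), Lee (2026), Nagarajan et al. (2026) and Saha et al. (2026) study particular ways of sharing values across actions. Pan et al. (2022) estimate advantages directly from returns. Cheikhi and Russo (2023) quantify how much batch TD-learning gains over Monte Carlo. These works analyze given algorithms. Theorem 2 is a converse that applies to all learners within a memory budget.

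**What agents must represent.** Richens et al. (2025) extract a world model from any policy that solves a rich family of goals. Harwood et al. (2026), Nayebi (2026) and Yamin et al. (2026) prove related necessity results from an agent's competence. Our premise is the speed of learning on a single task. The decoded object need not be determined by the output: when $K\ll S$, the advantages have far fewer entries than the value function.

**Learning with bounded memory.** Shamir (2014), Raz (2016) and Brown et al. (2022) prove lower bounds on the memory needed to learn. Barnes et al. (2020) bound the trace of the Fisher information in a short message, and Step 2 of our proof uses this idea. Wu et al. (2026) use Fisher information in lower bounds for streaming mean estimation. Our bound identifies a specific auxiliary function that the memory must contain, and this is what gives the exact constant in Theorem 3.

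**Proof techniques.** The decoys adapt the supersample of Steinke and Zakynthinou (2020). Decorrelating a posterior with a few labels is the pinning method of Montanari (2008) and Barak et al. (2011). The last step is the van Trees argument (Gill and Levit, 1995). Theorem 1 computes an identification complexity in the sense of Frongillo and Kash (2021).

## 6 Conclusion

A learner that can store neither the transition model nor a long queue of data is only as efficient as the value function recoverable from its memory. On the binary class, an optimal use of limited memory is to hold a compressed value table and fit advantages against it. The extra value function in VA-learning thus reflects a requirement of the problem.

The results have limits. The behavior policy is fixed, and we do not treat adaptive exploration. The probe need not be computationally efficient. The powers of $k$ in (1) are not optimized, so the bound is informative only for large problems.

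# Appendices

## A Proof of Theorem 2

Write $\omega=(\omega_0,\theta)$ and $\tau=1-1/|\mathcal A|$. Let $e_z$ be the standard basis vectors. The vectors $c(z)=\Pi e_z/\sqrt\tau$ have unit length, and are orthogonal for different states $x$. Define
$$\psi(Z)=\tau^{-1/2}\,\Pi\nabla_\theta\log p_\omega(Z)=c(z)\big(V(y)-PV(z)\big).$$
Then $\mathbb E[\psi\mid z,\omega]=0$ and $\mathbb E\|\psi\|^2=\sigma^2\le1$. The score of the memory and its Fisher information are
$$\zeta_t=\mathbb E\Big[\sum_{i\le t}\psi(Z_i)\,\Big|\,M_t,\omega\Big],\qquad J_t=\mathbb E\|\zeta_t\|^2\le t.$$

### A.1 Information kept in memory

**Lemma 1.** *Under (1), $J_n\le n(\sigma^2R^2+31/k)$.*

*Proof.* Put $L=k^4\bar m$, $N=kL$ and $\ell=\lceil S/k\rceil$. Let the memory stay unchanged after time $n$, so that $J_t=J_n$ for $t\ge n$. Fix $t<n$, and write
$$M=M_t,\qquad M'=M_{t+L},\qquad \Psi=\sum_{i=1}^L\psi(Z_{t+i}).$$

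Given $(M,\omega)$, the first $t$ episodes are independent of $M'$, and $\Psi$ has mean zero. Conditioning on $(M,M',\omega)$ and applying Jensen's inequality gives
$$J_{t+L}\le J_t+\Gamma_t,\qquad \Gamma_t=\mathbb E\big\|\mathbb E[\Psi\mid M,M',\omega]\big\|^2. \tag{2}$$
We will show that $\Gamma_t\le L(\sigma^2R_t^2+30/k)$.

**Step 1: decoys.** Generate the window as follows. For each *group* $i\le L$, draw $z_i$, and then $k$ independent *candidates* $(y_{ij},\xi_{ij})$ from their law given $z_i$ and $\omega$. Let $O$ be all these data. Draw independent uniform indices $b_i\in\{1,\dots,k\}$, and give the learner $z_i$ with candidate $b_i$. The learner's input has the correct law.

Given $(M,O)$, the pair $(b,M')$ is independent of $\omega$. Put
$$\beta_{ij}=\mathbb P(b_i=j\mid M,O,M')-1/k.$$
Index candidates by $u=(i,j)$, with $c_u=c(z_i)$ and score $\psi_u$. Since $\sum_j\beta_{ij}=0$,
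$$\mathbb E[\Psi\mid M,O,M',\omega]=\frac1k\sum_u\psi_u+\sum_u\beta_uc_uV(y_u).$$
The two terms are orthogonal, because $\mathbb E[\beta_u\mid M,O,\omega]=0$. The first has second moment $L\sigma^2/k$.

For $w\in\mathbb R^N$, define the positive semidefinite quadratic form
$$W(w)=\mathbb E\Big[\Big\|\sum_u\beta_uc_uw_u\Big\|^2\,\Big|\,M,O\Big].$$
Its coefficients depend only on $(M,O)$. We apply it to a table $f$ by setting $w_u=f(y_u)$. Jensen's inequality gives
$$\Gamma_t\le L/k+\mathbb E\,W(V). \tag{3}$$

Let $\bar w_i$ be the mean of $w$ in group $i$. Given $(M,O)$, the vector $\sum_u\beta_uc_uw_u$ is a conditional expectation of $\sum_ic(z_i)(w_{ib_i}-\bar w_i)$, which is a sum of independent centered terms. Hence
$$W(w)\le\frac1k\sum_{i,j}(w_{ij}-\bar w_i)^2\le\frac{\|w\|^2}k. \tag{4}$$

**Step 2: the form has small trace.** Fix the value of $(M,O)$. Pinsker's inequality and the independence of the $b_i$ give
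$$\sum_i\mathbb E\Big(\sum_j|\beta_{ij}|\Big)^2\le2\sum_iI(b_i;M')\le2I(b;M')\le2m. \tag{5}$$

Discard candidates in three rounds:

1. those in the first $\ell$ groups;
2. those that share their $(x,y)$ with a candidate of another group;
3. those whose successor occurs fewer than $L/S$ times among the remaining candidates.

Call the rest *good*. The good set depends only on $O$. The expected number of discarded candidates is at most $k\ell+N^2\kappa+L$.

Let $N_y$ count the good candidates with successor $y$. Let $\widetilde W$ be the $S\times S$ matrix of the form $f\mapsto W\big((f(y_u)1\{u\text{ good}\})_u\big)$. By (4),
$$0\preceq\widetilde W\preceq\operatorname{diag}(N_y)/k.$$

Good candidates from different groups with the same successor have different states $x$, so their vectors $c_u$ are orthogonal. By (5),
$$\operatorname{tr}\widetilde W=\sum_i\sum_y\mathbb E\Big[\Big(\sum_{j:\ (i,j)\text{ good},\ y_{ij}=y}\beta_{ij}\Big)^2\,\Big|\,M,O\Big]\le2m.$$

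On the states with $N_y>0$, put $U_{yy'}=k\widetilde W_{yy'}/\sqrt{N_yN_{y'}}$. Then $0\preceq U\preceq I$. Since $N_y\ge L/S$ on these states,
$$\|U\|_F^2\le\operatorname{tr}U\le2kmS/L.$$
By Cauchy–Schwarz, every symmetric $S\times S$ matrix $C$ satisfies
$$\operatorname{tr}(\widetilde WC)\le\frac1k\sqrt{\frac{2kmS}L}\,\Big(\sum_{u,u'\text{ good}}C(y_u,y_{u'})^2\Big)^{1/2}. \tag{6}$$

**Step 3: labels decorrelate the posterior.** Write $Y_i=y_{i1}$. For $0\le s\le\ell$, let $\mathcal F_s$ be generated by $M$ and $(Y_i,V(Y_i))_{i\le s}$. Let $\mathcal G_s$ be generated by $\mathcal F_s$ and $O$. Put
$$g_s=\mathbb E[V\mid\mathcal G_s],\qquad C_s=\operatorname{Cov}(V\mid\mathcal G_s),\qquad \Phi_s=\mathbb E\sum_ug_s(y_u)^2\in[0,N].$$

The state $Y_{s+1}$ is $\mathcal G_s$-measurable, and $|V|\le1$. So for every $y$,
$$C_s(Y_{s+1},y)^2=\operatorname{Cov}\big(V(Y_{s+1}),g_{s+1}(y)\mid\mathcal G_s\big)^2\le\operatorname{Var}\big(g_{s+1}(y)\mid\mathcal G_s\big).$$

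Permuting the groups after $s$, or the candidates within them, preserves the joint law and leaves $g_s$ and $C_s$ unchanged. For $s<\ell$, all good candidates lie in these groups. Therefore
$$\mathbb E\sum_{u,u'\text{ good}}C_s(y_u,y_{u'})^2\le N\,\mathbb E\sum_{u'}C_s(Y_{s+1},y_{u'})^2\le N(\Phi_{s+1}-\Phi_s). \tag{7}$$
Write $\operatorname{avg}_s$ for the average over $s=0,\dots,\ell-1$. The right side of (7) has average at most $N^2/\ell$.

**Step 4: the unpredictable part of $V$.** Since $W$ is $\mathcal G_s$-measurable,
$$\mathbb E\,W(V)=\mathbb E\,W(g_s)+\mathbb E\,W(V-g_s). \tag{8}$$

Split $V-g_s$ into its good and discarded coordinates, and use $W(w+w')\le2W(w)+2W(w')$. Conditional variances are at most one, so (4) gives
$$\mathbb E\,W(V-g_s)\le2\,\mathbb E\operatorname{tr}(\widetilde WC_s)+\frac2k\big(k\ell+N^2\kappa+L\big).$$
By (6), (7) and Jensen's inequality,
$$\frac1L\operatorname{avg}_s\mathbb E\,W(V-g_s)\le2\sqrt{\frac{2kmS}{L\ell}}+\frac{2\ell}L+2kL\kappa+\frac2k. \tag{9}$$

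**Step 5: the predictable part of $V$.** Define the empirical variance
$$\widehat{\mathsf v}(f)=\frac1{Lk(k-1)}\sum_i\sum_{j\ne j'}\tfrac12\big(f(y_{ij})-f(y_{ij'})\big)^2.$$
Given $\omega$, it is unbiased for $\mathsf v(f)$. By (4), $W(f)\le L\widehat{\mathsf v}(f)$. Moreover,
$$\mathbb E\sup_{f\in[-2,2]^{\mathcal Y}}\big(\mathsf v(f)-\widehat{\mathsf v}(f)\big)\le32\sqrt{S/L}. \tag{10}$$

To prove (10), it suffices to treat one pair $j\ne j'$ with $\omega$ fixed. Symmetrization bounds the expected supremum by twice the Rademacher average. Removing the map $u\mapsto u^2/2$ costs its Lipschitz constant on $[-4,4]$, which is $4$ (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9). With independent signs $\varepsilon_i$, what remains is
$$\mathbb E\sup_f\frac1L\sum_i\varepsilon_i\big(f(y_{ij})-f(y_{ij'})\big)\le\frac4L\sum_y\mathbb E\Big|\sum_i\varepsilon_i1\{y_{ij}=y\}\Big|\le4\sqrt{S/L}.$$
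This proves (10).

Now let $f$ be any $\mathcal G_s$-measurable table with entries in $[-1,1]$. The form $\widehat{\mathsf v}$ is $\mathcal G_s$-measurable. Two applications of Pythagoras' identity, followed by (10), give
$$\begin{aligned}\frac1L\mathbb E\,W(g_s)\le\mathbb E\,\widehat{\mathsf v}(g_s)&=\sigma^2-\mathbb E\,\widehat{\mathsf v}(V-f)+\mathbb E\,\widehat{\mathsf v}(g_s-f)\\&\le\sigma^2-\mathbb E\,\mathsf v(V-f)+32\sqrt{S/L}+\mathbb E\,\widehat{\mathsf v}(g_s-f).\end{aligned} \tag{11}$$

**Step 6: the probe.** Take
$$f_s(y)=\mathbb E[V(y)\mid\mathcal F_s,Y_{s+1}=y],$$
set to zero when the conditioning event is null. This table uses only $M$ and $s\le\lfloor S/k\rfloor$ labels. It is therefore a probe, and
$$\sigma^2-\mathbb E\,\mathsf v(V-f_s)\le\sigma^2R_t^2.$$

Let $I_s=I\big(V(Y_{s+1});O\mid\mathcal F_s,Y_{s+1}\big)$. By Pinsker's inequality,
$$\mathbb E\big(g_s(Y_{s+1})-f_s(Y_{s+1})\big)^2\le2I_s.$$
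By the symmetry in Step 3, the same bound holds at every candidate in a group after $s$.

The state $Y_{s+1}$ is a function of $O$, and its value is a function of $(\omega,Y_{s+1})$. The chain rule thus gives
$$I(\omega;O\mid\mathcal F_s)\ge I_s+I(\omega;O\mid\mathcal F_{s+1}).$$
Given $\omega$, the data $O$ are independent of $M$. Given $\omega$ and the $z_i$, the candidates are independent. Hence
$$\sum_sI_s\le I(\omega;O\mid M)\le I(\omega;O)\le N\delta^2.$$

Finally, $\widehat{\mathsf v}(f)\le\frac2N\sum_uf(y_u)^2$ for every $f$. Bounding $(g_s-f_s)^2$ by $4$ in the first $s$ groups, we obtain
$$\operatorname{avg}_s\mathbb E\,\widehat{\mathsf v}(g_s-f_s)\le\frac{8\ell}L+\frac{4N\delta^2}\ell. \tag{12}$$

If the probe may also see $O$, take $f=g_s$ in (11). Then (12) is not needed, and neither is the condition on $\delta$.

**Step 7: summation.** Combining (3), (8), (9), (11) and (12),
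$$\frac{\Gamma_t}L\le\sigma^2R_t^2+\frac3k+2\sqrt{\frac{2kmS}{L\ell}}+\frac{10\ell}L+2kL\kappa+32\sqrt{\frac SL}+\frac{4kL\delta^2}\ell.$$
By (1), the six error terms are at most $3/k$, $3/k$, $2/k$, $2/k$, $16/k$ and $4/k$. Their sum is $30/k$.

For each offset $o\in\{0,\dots,L-1\}$, inequality (2) gives
$$J_n\le o+\sum_{t<n,\ t\equiv o\ (\mathrm{mod}\ L)}\Gamma_t.$$
Averaging over $o$ and using $L\le n/k$ proves the lemma. ∎

### A.2 From information to performance

Let $T=\sqrt\tau\,\zeta_n-\Pi\theta/\epsilon^2$. This is the projected gradient in $\theta$ of the log-density of $(\theta,M_n)$ given $\omega_0$. Since $\mathbb E[\zeta_n\mid\omega]=0$,
$$\mathbb E\|T\|^2=\tau J_n+D/\epsilon^2.$$
Integration by parts in $\theta$ has no boundary terms, because the prior is Gaussian and the other factors are bounded with bounded derivatives.

**Proof of (a).** We have $\partial A(z)/\partial\theta_{z'}=\gamma\Pi_{zz'}\operatorname{Var}_{P(\cdot|z')}V$ and $\sum_z\Pi_{zz'}^2=\tau$. Integration by parts gives
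$$\mathbb E\langle\widehat A-A,T\rangle=\gamma D\sigma^2.$$
By Cauchy–Schwarz and $D=\tau K|\mathcal A|$,
$$\mathrm{Risk}\ge\frac{\gamma^2D\sigma^4}{J_n+K|\mathcal A|/\epsilon^2}.$$
Lemma 1 and $K|\mathcal A|/\epsilon^2\le n/k$ give the claim.

**Proof of (b).** Let $\sigma_x^2=\operatorname{Var}_{P_0(\cdot|x)}V\le1$. As a function of $\theta_z$, the mean $PV(z)$ has derivative $\sigma_x^2$ at zero. Its second derivative is a third central moment, and is at most $2$ in absolute value. Therefore
$$\big|A(x,a)-\gamma\sigma_x^2(\Pi\theta)(x,a)\big|\le\gamma\sum_b\theta_{x,b}^2. \tag{13}$$
The right side has mean $\gamma|\mathcal A|\epsilon^2$.

The vector $\phi(x,a)=\sigma_x^2\widehat\pi(a|x)$ depends only on $(\omega_0,M_n)$, so $\mathbb E\langle\phi,T\rangle=0$. Also $\|\phi\|^2\le K$. Hence
$$\mathbb E\langle\phi,\Pi\theta\rangle=\epsilon^2\sqrt\tau\,\mathbb E\langle\phi,\zeta_n\rangle\le\epsilon^2\sqrt{KJ_n}.$$
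Together with (13) and Lemma 1, this gives the upper bound.

For the best policy, combine (13) with $\mathbb E\max_a(\Pi\theta)(x,a)\ge\epsilon/\sqrt\pi$ and $K^{-1}\sum_x\mathbb E\sigma_x^2\ge\sigma^2-2\epsilon$. ∎

## B Proof of Theorem 1

**Lower bound.** Fix a rest point $w$, and let $\mathcal P$ be the set of kernels for which it is a rest point. This is the intersection of the positive kernels with an affine space. Its direction space $\mathcal L$ has codimension at most $q$ among the perturbations whose rows sum to zero.

All differences $Q(x,a)-Q(x,b)$ are constant on $\mathcal P$. In control, one policy $\pi$ is therefore optimal throughout $\mathcal P$. In both cases, $Q^\pi-V^\pi$ equals a fixed table $G$ on $\mathcal P$.

Define $(B_pf)(x,a)=f(x)-\gamma P_pf(x,a)$. This map is injective, so its range has codimension $D'=|\mathcal X|(|\mathcal A|-1)\ge2$. On $\mathcal P$, the Bellman equation reads
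$$B_pV_p=r_p-G,$$
where $V_p=V^\pi_p$ is smooth in $p$.

Fix $p\in\mathcal P$. For $\Delta\in\mathcal L$, let $r_\Delta$, $P_\Delta$ and $\dot V_\Delta$ be the derivatives of $r_p$, $P_p$ and $V_p$ in direction $\Delta$. Differentiating once and twice gives
$$B_p\dot V_\Delta=r_\Delta+\gamma P_\Delta V_p,\qquad B_p\ddot V_{\Delta\Delta'}=\gamma\big(P_\Delta\dot V_{\Delta'}+P_{\Delta'}\dot V_\Delta\big).$$

Choose $f_1,\dots,f_u$ in $\{\dot V_\Delta:\Delta\in\mathcal L\}$ that form a basis of this space modulo constants. Let $\mathcal L_0=\{\Delta\in\mathcal L:\dot V_\Delta=0\}$, so that $\dim\mathcal L\le\dim\mathcal L_0+u+1$. Every $\Delta\in\mathcal L_0$ satisfies
$$r_\Delta+\gamma P_\Delta V_p=0,\qquad P_\Delta f_i\in\operatorname{range}B_p\quad(i\le u).$$

The functions $1$, $r+\gamma V_p(x')$ and $f_1(x'),\dots,f_u(x')$ are linearly independent on $\{0,1\}\times\mathcal X$. So the map
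$$\Delta\mapsto\big(r_\Delta+\gamma P_\Delta V_p,\ P_\Delta f_1,\dots,P_\Delta f_u\big),$$
defined on all perturbations with zero row sums, is onto. It follows that $\mathcal L_0$ has codimension at least $|\mathcal X||\mathcal A|+uD'$, and
$$q\ge|\mathcal X||\mathcal A|-1+u(D'-1).$$

This proves the lower bound. If $q<|\mathcal X||\mathcal A|+D'-2$, then $u=0$ at every $p\in\mathcal P$. Since $\mathcal P$ is convex, $V_p$ is then the same throughout $\mathcal P$ up to a constant.

**Upper bound.** Let $d$ be the sampling distribution, and fix a pair $z_0$. Take $w$ to be a Q-table with $w(z_0)=0$. Given a transition from $z'$ with TD error $e$, set
$$F_z=\Big(\frac{1\{z'=z\}}{d(z)}-\frac{1\{z'=z_0\}}{d(z_0)}\Big)e\qquad(z\ne z_0).$$
Then $w$ is a rest point exactly when its Bellman residual is constant, that is, when $w=Q-Q(z_0)$. This table determines $A$. ∎

## C Proof of Theorem 3

We may assume that outputs lie in $[-2\gamma,2\gamma]$, since clipping does not increase the risk.

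### C.1 Lower bound

**The prior.** Take $V$ uniform on $\{\pm1\}^{\mathcal Y}$, $P_0$ uniform, and $\epsilon^2=1/(H\log^2n)$. Then
$$e^{-2|\theta_z|}\le S\,P(y|z)\le e^{2|\theta_z|}.$$
The environment lies in $\mathcal C$ whenever all $|\theta_z|\le1/3$. This fails with probability $o(1/n)$, so it suffices to bound the Bayes risk.

The displayed bound gives $\kappa=O(1/(KS))$. Comparing with uniform successors and fair rewards gives $\delta^2\le\epsilon^2/2+1/H$. Writing $\bar V$ for the mean entry of $V$, we have $|PV(z)|\le|\bar V|+|\theta_z|$, so $\sigma^2\to1$. For every fixed $k$, the hypotheses of Theorem 2(a) therefore hold eventually.

**What a probe can know.** Let $X$ be the input of a probe. Each label carries at most one bit about $V$ through its value, and at most $\epsilon^2/2$ nats through its position. Hence $I(V;X)\le S(\rho+2/k)$ bits.

Put $f_y=\mathbb E[V(y)\mid X]$. Then $I(V(y);X)=\mathbb E\,\varphi(f_y^2)$ bits, where
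$$\varphi(u)=1-h\Big(\frac{1-\sqrt u}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{u^j}{2j(2j-1)}.$$
This function is convex and increasing on $[0,1]$, with inverse $\eta$. The values are independent, so $\sum_yI(V(y);X)\le I(V;X)$. Jensen's inequality then gives
$$S^{-1}\sum_y\mathbb Ef_y^2\le\eta(\rho+2/k).$$
Every table computed from $X$ thus has mean squared error at least $1-\eta(\rho+2/k)$ per state.

**Conclusion.** The quantity $\mathsf v(V-\widehat V)$ differs from the variance of $V-\widehat V$ under the uniform distribution by $O(\epsilon)$ in expectation. If $\widetilde V$ is $\widehat V$ with its mean entry subtracted, the latter variance equals $\|V-\widetilde V\|^2/S-\bar V^2$. Since $\mathbb E\bar V^2=1/S$,
$$R^2\le\eta(\rho+2/k)+o(1),$$
uniformly over learners. Theorem 2(a) gives
$$\limsup\mathrm{eff}\le\eta(\rho+2/k)+32/k.$$
Letting $k\to\infty$ proves the lower bound.

### C.2 Upper bound

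**The code.** Fix $0<\rho'<\min(\rho,1)$ and $h^{-1}(1-\rho')<p<1/2$. By the rate-distortion theorem for a fair bit (Cover and Thomas, 2006, Chapter 10), there are a block length $B$ and a map $\mathsf q$ with at most $2^{\lfloor\rho'B\rfloor}$ values that changes on average at most $pB$ coordinates of a uniform input. Thus $\chi\ge1-2p$. Pad $\mathcal Y$ with fewer than $B$ dummy states of value $1$, so that it splits into whole blocks.

For a fixed shift and uniform signs, each block of $\varsigma V$ is uniform on the cube. Over the $B$ shifts, each coordinate occupies each position once. Hence, for every $V$,
$$\frac1{B2^B}\sum_\varsigma V^\varsigma=\chi V. \tag{14}$$

**Step 1 of the algorithm.** Let $J=\lceil\log_2(2n+1)\rceil$. Split the blocks into $O(\log n)$ batches of at most $(\rho-\rho')S/(2J)$ states each. For each batch, read $n_1=\lceil16SH\ln n\rceil$ episodes, and sum the signs of the rewards at each of its states. Estimate $V(y)$ by the sign of this sum. Then encode the blocks and reuse the counters.

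By the Chernoff bound, each estimate is wrong with probability at most
$$\Big(1-\frac{1-\sqrt{1-1/H}}{2S}\Big)^{n_1}\le e^{-n_1/(4SH)}\le n^{-4}.$$
All estimates are therefore correct with probability $1-O(n^{-3})$, and failures add $o(1/n)$ to the risk.

Step 1 uses $O(SH\log^2n)=o(n)$ episodes in total. Divide the rest equally among the maps $\varsigma$, so that $n'=(1-o(1))n$. The memory used is at most
$$\rho'(S+B)+(\rho-\rho')S/2+K|\mathcal A|J,$$
which is eventually below $\lfloor\rho S\rfloor$.

**Step 2 of the algorithm.** Suppose that Step 1 succeeds. This event is independent of the episodes used in Step 2. By (14), the output before clipping is unbiased for $A$. It is a sum of $n'$ independent vectors, each of squared norm $\tau\big(\gamma K|\mathcal A|/(\chi n')\big)^2$. Therefore, uniformly over $\mathcal C$,
$$\mathrm{Risk}\le(1+o(1))\frac{\gamma^2D}{n(1-2p)^2}.$$
Letting $p\downarrow h^{-1}(1-\rho')$ and then $\rho'\uparrow\min(\rho,1)$ completes the proof. ∎
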